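# Short proofs of the matrix ℓ∞ error bounds for positive-definite modification of a covariance matrix and for portfolio optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regularized covariance matrix estimator that is not positive definite (PD) can be repaired by shrinking it toward a multiple of the identity. Cho et al. (2021) determine the best such modification in the matrix ℓ∞ norm, show that it keeps the convergence rate of the initial estimator, and bound the error of the resulting minimum variance portfolio (MVP). In this paper, we give short, self-contained proofs of these results. For the modification, one interchange of two maxima replaces an induction with case analysis. For the portfolio, one exact identity removes the need to control the inverse of the estimator or its normalizing constant. The same argument slightly improves the portfolio bound and gives ℓ₁ consistency of the weights under the original assumption. We also identify a restriction on the shrinkage target that is needed for a uniform constant.

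**Keywords** High-dimensional covariance matrix · Linear shrinkage · Matrix ℓ∞ norm · Minimum variance portfolio · Perturbation bound

## 1 Introduction

Many multivariate procedures require a PD estimate of a $p\times p$ covariance matrix $\boldsymbol\Sigma$. Thresholding estimators (Bickel and Levina 2008; Cai and Liu 2011) are accurate in high dimensions, but they can have negative eigenvalues.

One remedy is to build positive definiteness into a penalized estimation problem (Rothman 2012; Xue et al. 2012). Another is the fixed support positive-definite (FSPD) modification of Choi et al. (2019), which replaces a symmetric initial estimator $\widehat{\boldsymbol\Sigma}$ by

$$
\boldsymbol\Phi_{\mu,\alpha}=\alpha\widehat{\boldsymbol\Sigma}+(1-\alpha)\mu\mathbf I .
$$

Choi et al. (2019) choose $(\mu,\alpha)$ for the spectral and Frobenius norms. Cho et al. (2021) treat the matrix ℓ∞ norm $\|\mathbf M\|_\infty=\max_j\sum_i|m_{ji}|$ and call the result the ℓ∞-FSPD estimator. Their main result is that this estimator has a closed form and preserves the ℓ∞ convergence rate (their Lemma 3 and Theorem 1). Their Theorem 2 transfers the rate to the MVP weights. Park et al. (2024) use the closed form in regression with missing data and refer to the original for its proof.

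In this paper, we prove both theorems, together with the closed form, from first principles. The original proof of Theorem 1 rests on a lemma about maxima of V-shaped functions, which is proved by induction from a four-case analysis. We replace that argument by the single line (3). The triangle inequality that completes the proof follows Choi et al. (2019).

The original proof of Theorem 2 bounds the error of the inverse of the estimator, bounds a random denominator from below, and estimates the two parts of a difference of quotients separately. Callot et al. (2021) and Lee and Seregina (2020) also reach the weights through the error of a precision matrix estimator. We avoid all three steps by using the first-order condition of the MVP problem directly.

The closest calculations we know are those of Kim et al. (2025), who differentiate the weights with respect to the covariance matrix, and Fonseca (2026), who expands them to first order with a quadratic remainder. Our identity (11) is the form of that expansion without a remainder. Comparing optimality conditions is a classical device for quadratic programs (Daniel 1973), and absorbing the error into the left-hand side is standard for linear systems (Higham 2002, Chap. 7). We claim neither device as new. Our contribution is the shorter proof that they yield here.

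Section 2 derives the closed form, and Sect. 3 proves that the rate is preserved. Section 4 proves the portfolio bound, and Sect. 5 concludes.

## 2 FSPD with matrix ℓ∞ norm

### 2.1 Distance minimization

Fix $\epsilon>0$ and let $\widehat\gamma_1$ be the smallest eigenvalue of $\widehat{\boldsymbol\Sigma}=(\widehat\sigma_{ij})$. An estimator with $\widehat\gamma_1\ge\epsilon$ is left unchanged, so in Sects. 2 and 3 we assume $\widehat\gamma_1<\epsilon$. The problem is

$$
\underset{\mu\in\mathbb R,\ \alpha\in[0,1]}{\text{minimize}}\ \ \|\boldsymbol\Phi_{\mu,\alpha}-\widehat{\boldsymbol\Sigma}\|_\infty
\quad\text{subject to}\quad \alpha\widehat\gamma_1+(1-\alpha)\mu\ge\epsilon . \tag{1}
$$

### 2.2 The choice of α

This step is due to Choi et al. (2019). The constraint reads $(1-\alpha)(\mu-\widehat\gamma_1)\ge\epsilon-\widehat\gamma_1$ and can be met exactly when $\mu\ge\epsilon$. The objective equals $(1-\alpha)\|\mu\mathbf I-\widehat{\boldsymbol\Sigma}\|_\infty$, so it is smallest at $\alpha^*=(\mu-\epsilon)/(\mu-\widehat\gamma_1)$. With this value, for any $\mu>\widehat\gamma_1$,

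$$
\|\boldsymbol\Phi_{\mu,\alpha^*}-\widehat{\boldsymbol\Sigma}\|_\infty=(\epsilon-\widehat\gamma_1)\,C(\mu),
\qquad
C(\mu):=\frac{\|\mu\mathbf I-\widehat{\boldsymbol\Sigma}\|_\infty}{\mu-\widehat\gamma_1}. \tag{2}
$$

The off-diagonal support is preserved whenever $\mu>\epsilon$, since then $\alpha^*>0$.

### 2.3 The choice of μ

Put $R_j=\sum_{i\ne j}|\widehat\sigma_{ij}|$ and

$$
M_1=\max_j(R_j+\widehat\sigma_{jj}),\quad M_2=\max_j(R_j-\widehat\sigma_{jj}),\quad
A=\frac{M_1-M_2}{2},\quad B=\frac{M_1+M_2}{2}.
$$

**Lemma 1** *For $\mu>\widehat\gamma_1$,*

$$
C(\mu)=\max\left\{1+\frac{\widehat\gamma_1+M_2}{\mu-\widehat\gamma_1},\ \frac{M_1-\widehat\gamma_1}{\mu-\widehat\gamma_1}-1\right\},
$$

*and the first entry attains the maximum if and only if $\mu\ge A$.*

**Proof** Writing $|x|=\max\{x,-x\}$ and interchanging the two maxima gives

$$
\|\mu\mathbf I-\widehat{\boldsymbol\Sigma}\|_\infty=\max_j\{|\mu-\widehat\sigma_{jj}|+R_j\}=\max\{\mu+M_2,\ M_1-\mu\}. \tag{3}
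$$

Divide by $\mu-\widehat\gamma_1$. □

The solution of (1) can now be read off. Since $M_1\ge\widehat\sigma_{11}\ge\widehat\gamma_1$, the second entry is nonincreasing in $\mu$. The first entry is monotone with limit 1, and the sign of $\widehat\gamma_1+M_2$ gives its direction.

- **(a)** If $\widehat\gamma_1+M_2>0$, then $C(\mu)$ decreases to 1 as $\mu\to\infty$, and there is no minimizer.
- **(b)** If $\widehat\gamma_1+M_2=0$, then every feasible $\mu\ge A$ is a minimizer, with $C(\mu)=1$.
- **(c)** If $\widehat\gamma_1+M_2<0$, then $\mu=\max\{A,\epsilon\}$ is the minimizer, with $C(\mu)<1$.

If $A>\widehat\gamma_1$, the same monotonicity gives $C(\mu)\ge\min\{1,C(A)\}$, where $C(A)=B/(A-\widehat\gamma_1)$. These are the three cases and the lower bound in Lemma 3 of Cho et al. (2021).

## 3 Statistical properties of the ℓ∞-FSPD estimator

Let $\gamma_1$ and $\gamma_p$ be the smallest and largest eigenvalues of $\boldsymbol\Sigma$. We use the elementary fact that every eigenvalue $\lambda$ of a matrix $\mathbf M$ satisfies $|\lambda|\le\|\mathbf M\|_\infty$, which follows by taking norms in $\mathbf M\mathbf x=\lambda\mathbf x$. As in Cho et al. (2021), we assume

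**(A1)** $\epsilon<\gamma_1$.

**Theorem 1** *Let $\widehat{\boldsymbol\Sigma}$ be any symmetric estimator with $\widehat\gamma_1<\epsilon$, and assume (A1). For every $\mu>\widehat\gamma_1$,*

$$
\|\boldsymbol\Phi_{\mu,\alpha^*}-\boldsymbol\Sigma\|_\infty\le\{1+C(\mu)\}\,\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_\infty . \tag{4}
$$

*For any $\delta\ge0$, the factor $1+C(\mu)$ is at most $2+\delta$ whenever*

$$
\mu\ge A\quad\text{and}\quad\widehat\gamma_1+M_2\le\delta(\mu-\widehat\gamma_1). \tag{5}
$$

**Proof** Let $e=\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_\infty$. All eigenvalues of $\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma$ are at least $-e$, so $\widehat{\boldsymbol\Sigma}+e\mathbf I\succeq\boldsymbol\Sigma\succeq\epsilon\mathbf I$ in the positive-semidefinite order. Hence $\epsilon-\widehat\gamma_1\le e$, and (4) follows from (2) and the triangle inequality. Under (5), Lemma 1 gives $C(\mu)\le1+\delta$. □

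The minimizers in cases (b) and (c) satisfy (5) with $\delta=0$, so they at most double the error. In case (a), condition (5) with $\delta>0$ reads

$$
\mu\ge\max\left\{A,\ \frac{(1+\delta)\widehat\gamma_1+M_2}{\delta}\right\}. \tag{6}
$$

Cho et al. (2021) state only the second threshold in (6). Inequality (4) covers those values of $\mu$ too, but for them no constant depending only on $\delta$ is possible. To see this, take $L\ge6$ and

$$
\widehat{\boldsymbol\Sigma}=\begin{pmatrix}1&2&0\\2&4&0\\0&0&L\end{pmatrix},\qquad
\boldsymbol\Sigma=\widehat{\boldsymbol\Sigma}+\mathbf I,\qquad \epsilon=\tfrac12,\qquad \delta=\mu=1 .
$$

Here $\widehat\gamma_1=0$ and $\gamma_1=M_2=1$, so (A1) holds and $\mu$ meets the second threshold. The initial error is 1, whereas $\boldsymbol\Phi_{\mu,\alpha^*}=\boldsymbol\Sigma/2$ has error $(L+1)/2$.

## 4 Application to MVP

Let $\widetilde{\boldsymbol\Sigma}$ be the ℓ∞-FSPD estimator, or any other symmetric PD estimator. Both $p$ and the PD matrix $\boldsymbol\Sigma$ may depend on the sample size $n$. Following Cho et al. (2021), we suppose that

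$$
\Pr\big(\|\widetilde{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_\infty\le2\alpha_n\big)\to1 \tag{7}
$$

for a sequence $\alpha_n$ satisfying

**(A2)** $\gamma_p\alpha_n\|\boldsymbol\Sigma^{-1}\|_\infty^2\to0$.

Under (A1) and (5), Theorem 1 supplies (7) with $\alpha_n$ equal to $1+\delta/2$ times the rate of the initial estimator.

The MVP weight $\mathbf w$ minimizes $\mathbf x^\top\boldsymbol\Sigma\mathbf x$ subject to $\mathbf 1^\top\mathbf x=1$. Its estimate $\widetilde{\mathbf w}$ solves the same problem for $\widetilde{\boldsymbol\Sigma}$. The first-order conditions say that $\boldsymbol\Sigma\mathbf w$ and $\widetilde{\boldsymbol\Sigma}\widetilde{\mathbf w}$ are multiples of $\mathbf 1$.

**Theorem 2** *Assume (7) and (A2), and fix any constant $C>2$. With probability tending to 1,*

$$
\|\widetilde{\mathbf w}-\mathbf w\|_\infty\le
\frac{C\gamma_p\alpha_n\|\boldsymbol\Sigma^{-1}\|_\infty^2\,\big(1+\gamma_p\|\boldsymbol\Sigma^{-1}\|_\infty\big)}{p} \tag{8}
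$$

*and*

$$
\|\widetilde{\mathbf w}-\mathbf w\|_\infty\le\|\widetilde{\mathbf w}-\mathbf w\|_1\le2C\gamma_p\alpha_n\|\boldsymbol\Sigma^{-1}\|_\infty^2\longrightarrow0 . \tag{9}
$$

**Proof** Work on the event in (7). Put $\eta=2\alpha_n\|\boldsymbol\Sigma^{-1}\|_\infty$ and $\kappa=\gamma_p\|\boldsymbol\Sigma^{-1}\|_\infty\ge\gamma_p/\gamma_1\ge1$. Then (A2) says $\kappa\eta\to0$.

We have $\mathbf w=v\boldsymbol\Sigma^{-1}\mathbf 1$, where $v=\mathbf w^\top\boldsymbol\Sigma\mathbf w\le\gamma_p/p$ by comparison with the portfolio $\mathbf 1/p$. Hence

$$
m_\infty:=p\|\mathbf w\|_\infty\le\kappa,\qquad
m_1:=\|\mathbf w\|_1\le\sqrt p\,\|\mathbf w\|_2\le\sqrt{pv/\gamma_1}\le\sqrt\kappa . \tag{10}
$$

Let $\mathbf r=\boldsymbol\Sigma^{-1}(\widetilde{\boldsymbol\Sigma}-\boldsymbol\Sigma)\widetilde{\mathbf w}$. The vector $\widetilde{\mathbf w}+\mathbf r=\boldsymbol\Sigma^{-1}\widetilde{\boldsymbol\Sigma}\widetilde{\mathbf w}$ is a multiple of $\boldsymbol\Sigma^{-1}\mathbf 1$, and hence of $\mathbf w$. Summing coordinates shows that the multiplier is $1+\mathbf 1^\top\mathbf r$, that is,

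$$
\widetilde{\mathbf w}-\mathbf w=(\mathbf 1^\top\mathbf r)\,\mathbf w-\mathbf r . \tag{11}
$$

Let $q\in\{1,\infty\}$. Then $|\mathbf 1^\top\mathbf r|\,\|\mathbf w\|_q\le m_q\|\mathbf r\|_q$. Also $\|\mathbf r\|_q\le\eta\|\widetilde{\mathbf w}\|_q$, because a symmetric matrix has equal ℓ₁ and ℓ∞ operator norms. Thus (11) gives

$$
\|\widetilde{\mathbf w}-\mathbf w\|_q\le(1+m_q)\,\eta\,\big(\|\mathbf w\|_q+\|\widetilde{\mathbf w}-\mathbf w\|_q\big).
$$

Since $(1+m_q)\eta\le2\kappa\eta\le1-2/C$ for large $n$, moving the last term to the left yields

$$
\|\widetilde{\mathbf w}-\mathbf w\|_q\le\tfrac C2\,\eta\,(1+m_q)\|\mathbf w\|_q .
$$

By (10), $(1+m_q)\|\mathbf w\|_q$ is at most $(1+\kappa)\kappa/p$ for $q=\infty$ and at most $2\kappa$ for $q=1$. This proves (8) and (9). □

Inequality (8) implies inequality (16) of Cho et al. (2021), which has $1+2\kappa$ in place of $1+\kappa$ and the same range $C>2$. Only the case $q=\infty$ is needed for it.

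The case $q=1$ justifies the convergence to zero that their theorem also asserts. This convergence does not follow from (8) or from their (16). For example, if $\boldsymbol\Sigma=\operatorname{diag}(1,n)$ and $\alpha_n=n^{-3/2}$, then (A2) holds while both right-hand sides grow like $\sqrt n$. By (9), the error itself still tends to zero under (A2).

To compare with earlier work, write (11) as

$$
\widetilde{\mathbf w}-\mathbf w=-(\mathbf I-\mathbf w\mathbf 1^\top)\boldsymbol\Sigma^{-1}(\widetilde{\boldsymbol\Sigma}-\boldsymbol\Sigma)\widetilde{\mathbf w}.
$$

Replacing the last $\widetilde{\mathbf w}$ by $\mathbf w$ gives the first-order term of Fonseca (2026). Keeping $\widetilde{\mathbf w}$ leaves no remainder to be controlled as $p$ grows.

## 5 Conclusion

The two theorems of Cho et al. (2021) each reduce to one identity. Identity (3) gives the optimal modification and its error bound, with a factor of at most $2+\delta$ under condition (5). Identity (11) gives the portfolio bound and the consistency of the weights, without any estimate of $\widetilde{\boldsymbol\Sigma}^{-1}$ or $\mathbf 1^\top\widetilde{\boldsymbol\Sigma}^{-1}\mathbf 1$. The second argument does not use the shrinkage structure, so it applies to every PD estimator whose matrix ℓ∞ rate satisfies (A2).

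## References

Bickel, P.J., Levina, E.: Covariance regularization by thresholding. Ann. Stat. **36**(6), 2577–2604 (2008)

Cai, T.T., Liu, W.: Adaptive thresholding for sparse covariance matrix estimation. J. Am. Stat. Assoc. **106**(494), 672–684 (2011)

Callot, L., Caner, M., Önder, A.Ö., Ulaşan, E.: A nodewise regression approach to estimating large portfolios. J. Bus. Econ. Stat. **39**(2), 520–531 (2021)

Cho, S., Katayama, S., Lim, J., Choi, Y.-G.: Positive-definite modification of a covariance matrix by minimizing the matrix ℓ∞ norm with applications to portfolio optimization. AStA Adv. Stat. Anal. **105**, 601–627 (2021)

Choi, Y.-G., Lim, J., Roy, A., Park, J.: Fixed support positive-definite modification of covariance matrix estimators via linear shrinkage. J. Multivar. Anal. **171**, 234–249 (2019)

Daniel, J.W.: Stability of the solution of definite quadratic programs. Math. Program. **5**, 41–53 (1973)

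Fonseca, X.: The decision geometry of covariance estimation for the global minimum-variance portfolio under heavy tails. arXiv:2606.27462 (2026). We refer to the version with this title.

Higham, N.J.: Accuracy and Stability of Numerical Algorithms, 2nd edn. SIAM, Philadelphia (2002)

Kim, J., Tae, I., Lee, Y.: Estimating covariance for global minimum variance portfolio: a decision-focused learning approach. arXiv:2508.10776 (2025)

Lee, T.-H., Seregina, E.: Optimal portfolio using factor graphical lasso. arXiv:2011.00435 (2020)

Park, S., Lee, S., Yen, N.T.H., Long, N.P., Lim, J.: Linear shrinkage convexification of penalized linear regression with missing data. arXiv:2412.19963 (2024)

Rothman, A.J.: Positive definite estimators of large covariance matrices. Biometrika **99**(3), 733–740 (2012)

Xue, L., Ma, S., Zou, H.: Positive-definite ℓ₁-penalized estimation of large covariance matrices. J. Am. Stat. Assoc. **107**(500), 1480–1491 (2012)
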